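\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Ai}{\mathcal{A}_i}
\newcommand{\Ae}{\mathcal{A}_e}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Relaxed Splitting Schemes for Coupled Linear Problems\\
{\small A Short Convergence Proof \& Corrected Constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A relaxed splitting scheme treats one part of a coupled linear operator implicitly, lags the rest, and adds a relaxation operator for stability. Nuca, Storvik, Radu and Icardi stated a convergence condition and a rate for such schemes, assuming that the coupled operator is coercive and that the relaxation is symmetric and coercive. We study the same setting, for bounded operators on a Hilbert space, and reduce the convergence proof to an identity between three complex numbers. Their theorem is false as printed: a $2\times2$ block-Jacobi iteration satisfies its hypotheses and diverges. Our argument proves it with the printed constants for the block-Gauss-Seidel splitting, with the rate understood asymptotically, and with corrected constants for every splitting. The constant in the corrected condition cannot be improved, and neither can the corrected optimal rate when the relaxation is a multiple of the identity. We also give short proofs for schemes that relax a single equation, with skew-symmetric or symmetric coupling.
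\end{abstract}

\begin{keyword}
splitting schemes, relaxation, block-iterative schemes, numerical radius, Schur complement
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Coupled systems of differential equations are often solved one equation at a time, so that existing solvers can be reused. When the coupling is strong, the resulting loop may diverge unless a relaxation term is added. The best-known example is the fixed-stress scheme of poroelasticity \cite{mikelic,both}. Nuca, Storvik, Radu and Icardi \cite{nuca} placed such schemes in an abstract framework, and their main convergence result \cite[Theorem 2]{nuca} concerns an arbitrary implicit/explicit splitting with a symmetric coercive relaxation.

Their proof is an energy argument. It tests the error equation, applies a polarisation lemma, absorbs the increment of the error by Young's inequality with a free parameter, finds the admissible range of that parameter, and minimises the resulting bound. The energy method remains in use, for example in \cite{jakobsen} for the Biot--Allard equations. When the Schur complement is self-adjoint, one can use its spectral decomposition instead, as in \cite{altmann}.

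The aim of this work is a shorter proof. We evaluate the operators on one unit vector and compare the resulting complex numbers. This needs no increment, no polarisation lemma and no free Young parameter. It also shows that the explicit operator matters only through its numerical radius.

The statement itself needs care, because \emph{\cite[Theorem 2]{nuca} is false in its printed generality}. One inequality in its proof loses a factor of two, and both the condition and the rate fail for the block-Jacobi splitting of a model problem from \cite{nuca}. Under the same assumptions on the operators, we prove the following. For block-Gauss-Seidel, the splitting for which \cite{nuca} introduces relaxation, the theorem holds with its printed constants if the rate is read asymptotically. For every splitting, it holds with corrected constants and a one-step estimate, under a condition that does not involve the condition number of the relaxation.

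The ingredients are classical. Bounding the eigenvalues of a splitting by Rayleigh quotients is the method of the Ostrowski--Reich and Householder--John theorems; see \cite{ortega}, and \cite{zhang} for non-Hermitian systems. Locating the spectrum of an operator pencil by its numerical range is also standard \cite{markus}. Comparing the two sides of a splitting by expanding a square is familiar from alternating-direction methods \cite{kellogg}. The scheme is a linear forward--backward method, for which optimal rates of the form \eqref{eq:corrected}, with $\varepsilon=0$, go back at least to Chen and Rockafellar \cite{chen}; see also \cite{giselsson}. Our contribution is the short argument, the correction, and the recovery of the printed constants for block-Gauss-Seidel.

Section~\ref{sec:methods} fixes the notation and recalls the printed statement. Section~\ref{sec:convergence} contains the proof, followed by the schemes with single relaxation. Section~\ref{sec:examples} gives the counterexamples and the sharpness results.

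\section{Block-iterative methods and relaxation}\label{sec:methods}

All operators are bounded and act between nonzero real Hilbert spaces, each identified with its dual. An operator $X$ is coercive with constant $\alpha_X>0$ if $\ip{Xy}{y}\ge\alpha_X\|y\|^2$ for all $y$. If $X$ is also symmetric, we write $\|y\|_X^2=\ip{Xy}{y}$.

Consider the problem $\Aop w=f$ with a splitting $\Aop=\Ai+\Ae$, where $\Ae\ne0$. We assume that $\Aop$ is coercive and that the relaxation operator $\LL$ is symmetric and coercive, and we abbreviate
\[
\alpha=\alpha_{\Aop},\qquad \ell=\alpha_{\LL},\qquad \Lambda=\|\LL\|=(1+\varepsilon)\ell,\quad \varepsilon\ge0 .
\]
The relaxed scheme is
\begin{equation}\label{eq:scheme}
Mw^{k+1}=Nw^k+f,\qquad N=\LL-\Ae,\qquad M=\LL+\Ai=N+\Aop .
\end{equation}
Its errors $e^k=w-w^k$ satisfy $Me^{k+1}=Ne^k$. When $M$ is invertible, we put $T=M^{-1}N$. The \emph{asymptotic rate} is the spectral radius $\rho(T)=\lim_k\|T^k\|^{1/k}$. If $\rho(T)<1$, the scheme converges geometrically from every initial guess.

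Spectra refer to the complexified space, on which norms and coercivity constants (for real parts) are unchanged. On that space we define the numerical radius
\[
\nu(\Ae)=\sup_{\|x\|=1}|\ip{\Ae x}{x}|\le\|\Ae\| .
\]
We use the Lax--Milgram lemma in the following form: if $|\ip{Xx}{x}|\ge c>0$ for all unit vectors $x$, then $X$ has a bounded inverse.

\paragraph{Block splittings}
For a system of two equations in $w=(u,v)$, we have
\[
\Aop=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad
\Ae=\begin{bmatrix}0&B\\C&0\end{bmatrix}\ \text{(block-Jacobi)},\qquad
\Ae=\begin{bmatrix}0&B\\0&0\end{bmatrix}\ \text{(block-Gauss-Seidel)}.
\]
In the last case, $|\ip{Bv}{u}|\le\frac12\|B\|(\|u\|^2+\|v\|^2)$ gives
\begin{equation}\label{eq:half}
\nu(\Ae)\le\tfrac12\|\Ae\| .
\end{equation}
The same holds when the two equations are taken in the opposite order.

\paragraph{The printed statement}
Theorem 2 of \cite{nuca} asserts that \eqref{eq:scheme} converges whenever
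\begin{equation}\label{eq:printedcond}
\frac{\|\Ae\|^2}{2\ell}\le2\alpha-\varepsilon\ell ,
\end{equation}
and that
\begin{equation}\label{eq:printedrate}
\ell=\frac{\|\Ae\|^2}{2\alpha}\quad\text{gives the rate}\quad
r_0=\sqrt{\frac{(1+\varepsilon)\|\Ae\|^2}{\|\Ae\|^2+2\alpha^2}} .
\end{equation}
This choice is called optimal because it minimises the bound derived there, with $\varepsilon$ fixed. That derivation uses $2st\le\delta s^2+t^2/(2\delta)$, which fails at $t=\delta s>0$.

\section{Convergence analysis}\label{sec:convergence}

We will use one identity, valid for vectors $p,a,z$ in any real inner product space:
\begin{equation}\label{eq:identity}
2(p-z+a,\,p)-|p-z|^2=|p|^2+2(a,p)-|z|^2 .
\end{equation}
It follows by expanding the left side, where the terms in $(z,p)$ cancel.

\subsection{The monolithic iteration}

\begin{theorem}\label{thm:main}
Let $\Aop$ be coercive, and let $\LL$ be symmetric and coercive. Suppose that $\mu\ge\nu(\Ae)$ and $\mu^2<2\alpha\ell$, and set
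\[
\gamma=2\alpha-\frac{\mu^2}{\ell}>0,\qquad r=\sqrt{\frac{\Lambda}{\Lambda+\gamma}}<1 .
\]
\begin{itemize}
\item[(i)] The operator $M$ is invertible and $\rho(T)\le r$.
\item[(ii)] If moreover $\mu\ge\|\Ae\|$, then
\[
\|e^{k+1}\|_{\LL}\le r\|e^k\|_{\LL}\qquad\text{and}\qquad
\|e^{k+1}\|\le\sqrt{\frac{\Lambda}{\ell+\gamma}}\;\|e^k\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a complex unit vector $x$, let $p,a,z,m,n$ be the values of $\ip{Xx}{x}$ for $X=\LL,\Aop,\Ae,M,N$. Then $n=p-z$ and $m=n+a$, with $\ell\le p\le\Lambda$, $\re a\ge\alpha$ and $|z|\le\mu$. Identity \eqref{eq:identity} in $\mathbb C=\mathbb R^2$ gives
\[
2p\re m-|n|^2=p^2+2p\re a-|z|^2\ \ge\ p^2+\gamma p\ \ge\ p^2/r^2 .
\]
Hence $\re m\ge\ell/2$ and $|n|^2\le2p|m|-p^2/r^2\le r^2|m|^2$. For $|\lambda|>r$, it follows that $|\lambda m-n|\ge(|\lambda|-r)\ell/2$. By Lax--Milgram, both $M$ and $\lambda M-N=M(\lambda I-T)$ are invertible. Thus $\rho(T)\le r$.

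(ii) Put $y=e^{k+1}$ and use the inner product $(\xi,\eta)=\ip{\LL^{-1}\xi}{\eta}$, with norm $|\cdot|$. Identity \eqref{eq:identity} with $p=\LL y$, $a=\Aop^\top y$ and $z=\Ae^\top y$ gives
\[
2\ip{My}{y}-|N^\top y|^2=\|y\|_{\LL}^2+2\ip{\Aop y}{y}-|\Ae^\top y|^2\ \ge\ \|y\|_{\LL}^2+\gamma\|y\|^2 .
\]
Since $My=Ne^k$, the left side equals $2(\LL e^k,N^\top y)-|N^\top y|^2$, which is at most $|\LL e^k|^2=\|e^k\|_{\LL}^2$. Both estimates now follow from $\ell\|\cdot\|^2\le\|\cdot\|_{\LL}^2\le\Lambda\|\cdot\|^2$.
\end{proof}

The two valid forms of \cite[Theorem 2]{nuca} follow by substitution.

\begin{corollary}\label{cor:main}
Let $\Aop$ be coercive, and let $\LL$ be symmetric and coercive.
\begin{itemize}
\item[(a)] \emph{Printed constants.} Suppose that $\nu(\Ae)<\|\Ae\|/\sqrt2$, as is the case for block-Gauss-Seidel. Then \eqref{eq:printedcond} implies convergence, and the choice \eqref{eq:printedrate} gives $\rho(T)\le r_0$. For block-Gauss-Seidel, the weaker condition $\|\Ae\|^2<8\alpha\ell$ already implies convergence.
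\item[(b)] \emph{Arbitrary splittings.} The scheme converges whenever $\|\Ae\|^2<2\alpha\ell$. The choice $\ell=\|\Ae\|^2/\alpha$ gives
\begin{equation}\label{eq:corrected}
\|e^{k+1}\|\le\sqrt{\frac{(1+\varepsilon)\|\Ae\|^2}{\|\Ae\|^2+\alpha^2}}\;\|e^k\|,\qquad
\|e^{k+1}\|_{\LL}\le\sqrt{\frac{(1+\varepsilon)\|\Ae\|^2}{(1+\varepsilon)\|\Ae\|^2+\alpha^2}}\;\|e^k\|_{\LL} .
\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $\mu=\nu(\Ae)$, so that $\gamma>2\alpha-\|\Ae\|^2/(2\ell)$. Condition \eqref{eq:printedcond} makes the right side non-negative. The choice \eqref{eq:printedrate} makes it equal to $\alpha$, and then $r^2\le\Lambda/(\ell+\alpha)=r_0^2$. The claims about block-Gauss-Seidel follow from \eqref{eq:half}. For (b), take $\mu=\|\Ae\|$; the stated choice gives $\gamma=\alpha$.
\end{proof}

\begin{remark}
For fixed $\varepsilon$, the bounds in Theorem~\ref{thm:main} decrease as
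\[
\frac{\gamma}{\ell}=\frac{\alpha^2}{\mu^2}-\Big(\frac{\alpha}{\mu}-\frac{\mu}{\ell}\Big)^2
\]
increases. They are therefore smallest at $\ell=\mu^2/\alpha$. This is the choice \eqref{eq:printedrate} when $\mu=\|\Ae\|/\sqrt2$, and the choice in (b) when $\mu=\|\Ae\|$.
\end{remark}

\begin{remark}
Repairing Young's inequality in \cite{nuca} leads to the condition $\|\Ae\|^2/\ell<2\alpha-\varepsilon\ell$ and to the first bound in \eqref{eq:corrected}, both of which are contained in (b). Keeping the $\LL$-norm in that repaired argument gives another proof of Theorem~\ref{thm:main}(ii). It does not give (a), because the one-step form of \eqref{eq:printedrate} fails even for block-Gauss-Seidel (Section~\ref{sec:gs}).
\end{remark}

\subsection{Relaxation of a single equation}

Theorems 3--5 of \cite{nuca} concern the scheme
\begin{equation}\label{eq:single}
Cu^k+Dv^{k+1}+L(v^{k+1}-v^k)=f_2,\qquad Au^{k+1}+Bv^{k+1}=f_1,
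\end{equation}
where the sign of $L$ is the one used in their proofs. Let $\Aop$ be coercive, so that $A$ is coercive too. For $k\ge1$, the errors satisfy
\begin{equation}\label{eq:schur}
e_u^k=-A^{-1}Be_v^k,\qquad (L+D)e_v^{k+1}=(L-G)e_v^k,\qquad G=-CA^{-1}B .
\end{equation}
This is the error equation of \eqref{eq:scheme} for the Schur complement $S=D+G$. Its explicit part satisfies $\|G\|\le g$, where $g=\|B\|\|C\|/\alpha_A$.

\begin{corollary}\label{cor:single}
Let $\Aop$ be coercive, and let $\sigma>0$ satisfy $\ip{\Aop(u,v)}{(u,v)}\ge\sigma\|v\|^2$ for all $u,v$. Let $L$ be symmetric and coercive. Then \eqref{eq:single} converges if $\alpha_L>g^2/(2\sigma)$. If $\alpha_L\ge g^2/\sigma$, then
\[
\big(1+\sigma/\|L\|\big)\|e_v^{k+1}\|_L^2\le\|e_v^k\|_L^2\qquad(k\ge1).
\]
\end{corollary}

\begin{proof}
Taking $u=-A^{-1}Bv$ gives $\Aop(u,v)=(0,Sv)$, so $S$ is coercive with constant $\sigma$. Apply Theorem~\ref{thm:main}(ii), whose proof also allows a zero explicit part, to \eqref{eq:schur} with $\mu=g$. If $\alpha_L\ge g^2/\sigma$, then $\gamma\ge\sigma$.
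\end{proof}

\subsubsection{Skew-symmetric coupling, $C=-B^\top$}

Let $A$ and $D$ be coercive. The coupling terms cancel in the quadratic form of $\Aop$, so Corollary~\ref{cor:single} applies with $\sigma=\alpha_D$. The condition $\alpha_L\ge g^2/\sigma$ reads $\alpha_L\ge\|B\|^4/(\alpha_D\alpha_A^2)$. We thus obtain Theorem 3 of \cite{nuca} and the rate in its Remark 2.

\subsubsection{Symmetric coupling, $C=B$}

Let $A+B$, $D+B$ and $-B$ be coercive. Since
\[
\ip{\Aop(u,v)}{(u,v)}=\ip{(A+B)u}{u}+\ip{(D+B)v}{v}-\ip{B(u-v)}{u-v},
\]
Corollary~\ref{cor:single} applies with $\sigma=\alpha_{D+B}$. This recovers what is proved in \cite[Theorem 4]{nuca}, whose proof imposes $\alpha_L\ge g^2/\sigma$. The statement of that theorem has no such restriction. Part (a) below shows that none is needed when $B$ is symmetric.

\begin{theorem}\label{thm:sym}
Let $C=B$, and let $A+B$, $D+B$ and $-B$ be coercive.
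\begin{itemize}
\item[(a)] If $B=B^\top$ and $L$ is symmetric and coercive, then \eqref{eq:single} converges.
\item[(b)] Let $s=\alpha_{D+B}+\alpha_{-B}$. If $L$ is any bounded operator with $s>2\|L\|+g$, then \eqref{eq:single} converges, and
\[
\|e_v^{k+1}\|\le\frac{\|L\|+g}{s-\|L\|}\,\|e_v^k\|\qquad(k\ge1).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $K=-B$ and $P=L+K$. For $k\ge1$, write $x=e_v^k$, $y=e_v^{k+1}$ and $\xi=e_u^k$. Since $A\xi=Kx$ and $A-K$ is coercive, we have $\|\xi\|_K^2\le\ip{A\xi}{\xi}=\ip{Kx}{\xi}$. Hence $\|\xi\|_K\le\|x\|_K$. The scalar product of $(L+D)y=Lx+K\xi$ with $y$ gives
\[
\big(1+\alpha_{D+B}/\|P\|\big)\|y\|_P^2\le\|x\|_L\|y\|_L+\|x\|_K\|y\|_K\le\|x\|_P\|y\|_P ,
\]
which is a strict contraction.

(b) In \eqref{eq:schur}, the operator $L+D$ is coercive with constant $s-\|L\|$, and $\|L-G\|\le\|L\|+g$.
\end{proof}

Part (b) implies \cite[Theorem 5]{nuca}. That theorem assumes $s\ge2\|L\|+g+h$, where $h=\|B\|^2/(4\alpha_{A+B}+4\alpha_{-B})>0$, and its rate is ours with $h$ added to the numerator.

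\section{Counterexamples and sharpness}\label{sec:examples}

Take the Quad-Laplacian model of \cite{nuca} with constant coefficients $m_{uu}=m_{vv}=1$ and $m_{uv}=-m_{vu}=b>0$. With the inner product $\int\nabla u\cdot\nabla\varphi\,dx$ on $H_0^1$, each block is a multiple of the identity. It therefore suffices to compute with the $2\times2$ matrices
\[
\Aop=I+bJ,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \LL=\ell I .
\]
Here $\alpha=1$ and $\varepsilon=0$, and $\|\Ae\|=b$ for both block splittings.

\subsection{Block-Jacobi}

We have $T=(\ell I-bJ)/(1+\ell)$. Each step multiplies the norm of the error by exactly $q$, where
\begin{equation}\label{eq:q}
q^2=\frac{\ell^2+b^2}{(1+\ell)^2}=\frac{b^2}{1+b^2}+\frac{(\ell-b^2)^2}{(1+b^2)(1+\ell)^2} .
\end{equation}

\paragraph{Failure of the printed statement}
For $b=\ell=3$, condition \eqref{eq:printedcond} reads $3/2\le2$. However, $q^2=9/8$, so every nonzero error grows without bound. For $b=2$, the choice \eqref{eq:printedrate} is $\ell=2$. It gives $q^2=8/9$, whereas $r_0^2=2/3$.

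\paragraph{Sharpness of Corollary~\ref{cor:main}(b)}
Convergence fails when $b^2=2\ell+1$. Letting $\ell\to\infty$ shows that the constant $2$ in $\|\Ae\|^2<2\alpha\ell$ cannot be increased. By \eqref{eq:q}, the best relaxation is $\ell=b^2$, and its rate is exactly that of \eqref{eq:corrected} with $\varepsilon=0$.

\subsection{Block-Gauss-Seidel}\label{sec:gs}

For this splitting,
\[
M=\begin{bmatrix}1+\ell&0\\-b&1+\ell\end{bmatrix},\qquad
N=\begin{bmatrix}\ell&-b\\0&\ell\end{bmatrix}.
\]
For $b=2$ and $\ell=1/2$, we have $\|\Ae\|^2=8\alpha\ell$, and $T$ maps $(1,1)$ to $(-1,-1)$. Thus the constant $8$ in Corollary~\ref{cor:main}(a) is sharp, and the inequality must be strict.

For $b=\ell=2$, which is the choice \eqref{eq:printedrate}, $T$ maps $(1,-2)$ to $(2,0)$. The squared norm is multiplied by $4/5$, which exceeds $r_0^2=2/3$. The asymptotic rate in Corollary~\ref{cor:main}(a) therefore cannot be replaced by a one-step bound in the given norm.

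\subsection{Equal but non-symmetric coupling blocks}

On $\mathbb R^2$, take $A=D=2I$, $B=C=-I+3J$ and $L=I$. Then $A+B$, $D+B$ and $-B$ are coercive, but \eqref{eq:schur} becomes $e_v^{k+1}=-(I+J)e_v^k$. The error norm grows by $\sqrt2$ at each step. Hence the assumption $B=B^\top$ in Theorem~\ref{thm:sym}(a), which holds in the dual-porosity model of \cite{nuca}, cannot be dropped.

\section{Conclusions}

For a coercive problem with symmetric coercive relaxation, one elementary identity shows that the relaxed scheme converges whenever $\nu(\Ae)^2<2\alpha\ell$. The bound $\nu(\Ae)\le\|\Ae\|/2$ then proves the main theorem of \cite{nuca} for block-Gauss-Seidel, with its printed constants and an asymptotic rate. For arbitrary splittings the printed theorem is false, and the bound $\nu(\Ae)\le\|\Ae\|$ gives a corrected condition whose constant cannot be improved.

\end{document}
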